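# Point Predictions with Near-Optimal CVaR of Regret under Independent Costs

Claude

*Autonomous unpublished manuscript*

**Abstract.** In predict-then-optimize problems, predicting the conditional mean of the costs minimizes the expected regret. For the Conditional Value-at-Risk (CVaR) of regret at level $\alpha$, the same prediction can lose a factor of order $1/(1-\alpha)$. We ask what should be predicted instead, and answer the question when the costs are independent given the context. We measure each cost coefficient against a fractional benchmark decision and evaluate it with the entropy-smoothed CVaR of Mandi et al. (2026). The resulting point prediction is learned by convex regressions and needs one deterministic solve at inference time. Its CVaR of regret is within a factor $15+\varepsilon$ of that of the best policy, for every binary feasible set, all integrable marginals, and every $\alpha$. No prediction that ignores the feasible set has a guarantee independent of $\alpha$. For fixed $\alpha$ and known marginals, we also give a randomized polynomial-time approximation scheme, which covers acyclic shortest paths and knapsack with polynomially bounded capacity.

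## 1 Introduction

Routing, packing and scheduling decisions are often made before their costs are known. In the *predict-then-optimize* (PtO) approach, a model predicts the costs from contextual features, and a deterministic solver turns the prediction into a decision. The decision is judged by its *regret*, its excess cost over the best decision in hindsight. When only the expected regret matters, the conditional mean is an ideal prediction.

Mandi et al. (2026) study the risk-averse version, whose objective is the CVaR of regret. Their method, RESTRO, keeps point predictions and deterministic solving, and trains on an entropy-smoothed CVaR of the SPO+ loss. Their generalization bound controls the CVaR of regret by the training objective, but does not compare it with the best achievable value. As we show below, the ratio between the two can be arbitrarily large. The conditional mean guarantees a ratio of $1/(1-\alpha)$, which diverges as the decision-maker becomes more risk-averse.

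We therefore ask: *what should a risk-averse model predict, in place of the conditional mean, so that the solver's decision has nearly optimal CVaR of regret?* Any binary decision can be forced by some cost vector, so the prediction must be obtainable without first solving the risk-averse combinatorial problem.

We answer this question for costs that are independent given the context. Even then, the regret is not a sum of independent terms, because the hindsight optimum couples all coefficients. However, the *difference* between the regrets of two decisions is such a sum. We first learn a fractional benchmark with small tail regret, which is a convex problem. We then show that the smoothed CVaR of RESTRO, applied to each coefficient separately, controls the tail of the difference from this benchmark.

We make three contributions.

- We construct a point predictor whose CVaR of regret is within a factor $15+\varepsilon$ of optimal, whatever the risk level, dimension, feasible set and marginals (Proposition 2).
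- We show that predictions made without knowledge of the feasible set lose a factor $\alpha/(1-\alpha)$, even under independence (Proposition 1). Risk aversion thus makes decision-focused learning necessary even with unlimited data.
- For every fixed $\alpha$, we obtain the factor $1+\varepsilon$ in randomized polynomial time on problems that admit a suitable dynamic program (Proposition 3).

To our knowledge, $1/(1-\alpha)$ was the best previous guarantee for arbitrary independent marginals. Section 2 discusses earlier work, Section 3 contains the results and proofs, and Section 4 lists their limitations.

## 2 Related Literature

**Decision-focused learning.** Elmachtoub and Grigas (2022) introduced the SPO+ loss and proved its consistency for expected regret under symmetric noise. They also observed that it can select a median when symmetry fails. Our example for RESTRO is an instance of that effect. The objective, the smoothing, and the distinction between joint-distribution and per-instance tails are taken from Mandi et al. (2026).

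**Regret in combinatorial optimization.** For interval costs, solving the midpoint scenario gives a 2-approximation of the minmax regret (Kasperski and Zieliński 2006). For bounded independent costs, this is the limit $\alpha\to1$ of our problem, while the mean solves the limit $\alpha\to0$. Our result gives a constant factor throughout the range between them. Natarajan et al. (2014) minimize the worst-case CVaR of regret over joint distributions with given marginal information, using mixed-integer formulations. Our benchmark is analogous to the randomized minmax regret solution of Mastin et al. (2015).

Some restriction on dependence is needed. With $K$ equiprobable scenarios and $\alpha=1-1/K$, the objective is the maximum regret. For shortest paths this cannot be approximated within $\log^{1-\varepsilon}K$ unless NP has quasi-polynomial algorithms (Kasperski and Zieliński 2009).

**Optimization with independent weights.** Replacing random weights by additive *effective sizes* is a well-established technique (Kleinberg et al. 2000, Molinaro 2019). Lemmas 1 and 2 belong to this tradition, and Lemma 2 uses the stopping argument of Hoffmann-Jørgensen (1974). Li and Deshpande (2019) and Li and Yuan (2013) give approximation schemes for the expected utility of an independent sum. These works concern total weight rather than regret. Our scheme borrows the Fourier approach of Li and Deshpande. To handle the hindsight optimum, it adds a low-rank reduction of the kind used by Frieze and Kannan (1999) and, for overlaps with product states, by Bakshi et al. (2025).

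## 3 Methodology

Section 3.1 fixes the setting, and Section 3.2 shows why the obvious predictions fail. Section 3.3 defines our predictor, which Sections 3.4 and 3.5 analyze. Section 3.6 gives the approximation scheme.

### 3.1 Preliminaries: Regret and Smoothed CVaR

Let $\mathcal W\subseteq\{0,1\}^d$ be a nonempty feasible set, with convex hull $\mathcal P$. A solver returns $w^\star(c)\in\arg\min_{w\in\mathcal W}c^\top w$, whose value is $v^\star(c)$. The context $x$ and the cost vector $c$ are random. For $u\in\mathcal P$, write
$$R_u=c^\top u-v^\star(c)\ge0 .$$
A policy $\pi$ maps contexts measurably to $\mathcal W$ and has regret $R_\pi=R_{\pi(x)}$. A predictor $f$ defines the policy $w^\star(f(x))$, whose regret we denote by $R_f$.

**Conditional Value-at-Risk.** For $R\ge0$ and $\alpha\in(0,1)$, we use the representation of Rockafellar and Uryasev (2000),
$$\mathrm{CVaR}_\alpha(R)=\min_{\eta\ge0}\Big\{\eta+\frac{\mathbb E(R-\eta)_+}{1-\alpha}\Big\}. \tag{1}$$
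Let $\mathrm{OPT}=\inf_\pi\mathrm{CVaR}_\alpha(R_\pi)$. Since $\mathbb ER\le\mathrm{CVaR}_\alpha(R)\le\mathbb ER/(1-\alpha)$, the conditional mean achieves at most $\mathrm{OPT}/(1-\alpha)$.

**Smoothed CVaR.** For a tail mass $\delta\in(0,1)$, a sharpness $\beta>0$, and an integrable $Z$, define
$$\psi(y)=\frac{\log(1-\delta+\delta e^{\beta y})}{\beta\delta},\qquad S_{\delta,\beta}(Z)=\min_{t\in\mathbb R}\big\{t+\mathbb E\,\psi(Z-t)\big\}. \tag{2}$$
Up to a constant, this is the RESTRO objective at level $1-\delta$. Indeed, with $H$ the binary entropy, dualizing the constraint on $\mathbb E\lambda$ gives
$$\frac1\delta\max_{0\le\lambda\le1,\ \mathbb E\lambda=\delta}\mathbb E\Big[\lambda Z+\frac{H(\lambda)}\beta\Big]=S_{\delta,\beta}(Z)+\frac{H(\delta)}{\beta\delta}. \tag{3}$$

The function $\psi$ is convex, and its derivative increases from $0$ to $1/\delta$. The minimum in (2) is therefore attained where $\mathbb E\psi'(Z-t)=1$. Concavity of the logarithm gives
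$$y\le\psi(y)\le(e^{\beta y}-1)/\beta. \tag{4}$$
We drop the subscripts of $S$ when they are clear. Note that $S(Z)\ge\mathbb EZ$, and that $S(Z+a)=S(Z)+a$ for constants $a$.

### 3.2 Motivation: Why the Obvious Predictions Fail

**Illustrative example.** Consider one context and two routes. Route B always costs $1$. Route A costs $0$, except with probability $p<(1-\alpha)/2$, when it costs $M+1$. With $s=2(\hat c_B-\hat c_A)$, the SPO+ loss is $(1-s)_+$ in the normal scenario and $(M+s)_+$ in the rare one.

Fix weights $0\le\lambda\le1$ with mean $1-\alpha$. On $s\le1$, the expected weighted loss has slope at most $-(1-\alpha)+2p<0$. By (3), the RESTRO objective is strictly decreasing there, for every sharpness. Every minimizer thus selects Route A. Its CVaR of regret is $pM/(1-\alpha)$, which is unbounded in $M$, whereas that of Route B is at most $1$.

One might instead add to each mean a risk premium computed from the cost distribution. The next result rules out every such scheme, even if the best of $k$ variants is chosen by validation. The construction adapts Samuelson's (1963) comparison of one bet with many.

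**Proposition 1 (The feasible set is needed).** *Let $\alpha\in(0,1)$, $0<\rho<\alpha/(1-\alpha)$ and $k\ge1$. There is a cost distribution with independent coordinates such that, for any $k$ predictions, some feasible set $\mathcal W$ has the following property: each prediction has a minimizer $w\in\mathcal W$ with $\mathrm{CVaR}_\alpha(R_w)>\rho\,\mathrm{OPT}$.*

*Proof.* Choose $\gamma>0$ with $\alpha/(1-\alpha)-\gamma>\rho(1+2\gamma)$. A *pair* consists of a safe item and a risky item. The safe item costs $1+\gamma$. The risky item costs $1/(1-\alpha)$ with probability $1-\alpha$, and $0$ otherwise.

Let $D_n$ be the total risky cost minus the total safe cost of $n$ independent pairs. Then $\mathbb ED_n=-\gamma n$, and $\mathbb E(D_n)_+\to0$ by Hoeffding's inequality. Fix $n$ with $\gamma n>\rho(1+2\gamma)$ and $\mathbb E(D_n)_+\le\gamma(1-\alpha)$, and take $2^k(n+1)$ pairs.

By the pigeonhole principle, there are $n+1$ pairs such that each prediction makes the safe item strictly cheaper in all of them or in none. Let $\mathcal W$ consist of four solutions. Each takes one item of the first pair, together with either all safe or all risky items of the other $n$ pairs. The regrets of these two choices add.

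Taking the first safe item and the $n$ risky items shows that $\mathrm{OPT}\le1+2\gamma$. A prediction of the first kind takes the $n$ safe items, with expected regret at least $\gamma n$. A prediction of the second kind has a minimizer containing the first risky item, with CVaR of regret at least $\alpha/(1-\alpha)-\gamma$. ∎

### 3.3 Benchmark-Adjusted Costs

The feasible set enters our prediction through a benchmark $u\in\mathcal P$. Given a threshold $\eta>0$ and a level $\delta\in(0,1/14]$, define
$$\hat c^{\,\delta}_j=S_{\delta,\beta}\big((1-u_j)c_j\big)-S_{\delta,\beta}(-u_jc_j),\qquad\beta=\frac{1}{6\eta}\log\frac1{2\delta}. \tag{5}$$
We also set $\hat c^{\,1}=\mathbb Ec$. When there are contexts, all of these quantities are conditional on $x$.

If the benchmark avoids item $j$, then $\hat c^{\,\delta}_j=S(c_j)\ge\mathbb Ec_j$, which charges the item for its upper tail. If the benchmark uses it fully, then $\hat c^{\,\delta}_j=-S(-c_j)\le\mathbb Ec_j$. The item is now credited for its lower tail, since dropping it risks a missed opportunity.

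For $\varepsilon>0$, let $\Delta$ contain the level $1$ and the levels $(1+\varepsilon)^{-i}/14$ for $i=0,1,\dots$, ending at the first one that is at most $\varepsilon(1-\alpha)$.

> **Algorithm 1.** Learning benchmark-adjusted costs at threshold $\eta$
>
> 1. Fit $u(x)\in\mathcal P$ by minimizing $\mathbb E(R_{u(x)}-\eta)_+$.
> 2. For each $\delta\in\Delta$, fit $\hat c^{\,\delta}(x)$ with benchmark $u(x)$.
> 3. For each $\delta\in\Delta$, fit $g_\delta(x)=\mathbb E\big[(R_{w^\star(\hat c^{\,\delta}(x))}-15\eta)_+\mid x\big]$.
> 4. Return $f(x)=\hat c^{\,\delta(x)}(x)$, where $\delta(x)$ minimizes $g_\delta(x)$.

Every fit uses a convex loss and one observed cost vector per context. Line 3 is a least-squares regression. Each conditional $S(Z)$ in line 2 takes two scalar regressions: fit $t(x)$ with the loss $t+\psi(Z-t)$, and then regress that loss on $x$. At inference time, one evaluates $f$ and calls the solver once.

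### 3.4 The Smoothed CVaR of Independent Summands

The analysis rests on two comparisons between the tail of an independent sum and the smoothed CVaRs of its terms. The first says that the sum rarely exceeds the total of these values by much.

**Lemma 1.** *Let $Z_1,\dots,Z_d$ be independent and integrable. Put $X=\sum_jZ_j$ and $G=\sum_jS_{\delta,\beta}(Z_j)$. For every $s\ge0$,*
$$\mathbb E(X-G-s)_+\le\frac{e^{-\beta s}}\beta+\frac\delta{1-\delta}\,(G-\mathbb EX).$$

*Proof.* Let $t_j$ attain (2) for $Z_j$. Put $y_j=Z_j-t_j$ and $T=\sum_jt_j$, and define
$$M_j=\frac{e^{\beta y_j}}{1-\delta+\delta e^{\beta y_j}},\qquad M_j'=\frac1{1-\delta+\delta e^{\beta y_j}}.$$
Optimality of $t_j$ gives $\mathbb EM_j=1$. Since $\delta M_j+(1-\delta)M'_j=1$, also $\mathbb EM_j'=1$. By independence, $M=\prod_jM_j$ and $M'=\prod_jM'_j$ have mean one.

Let $b=-\mathbb E\log M'$, which is nonnegative by Jensen's inequality. The definitions give
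$$\beta(X-T)=\log M-\log M',\qquad G=T+\frac b{\beta\delta}.$$
As $\mathbb E\log M\le0$, we have $\mathbb EX\le T+b/\beta$, and hence
$$\frac b\beta\le\frac\delta{1-\delta}(G-\mathbb EX). \tag{6}$$

The variable $V=M'-1-\log M'$ is nonnegative, has mean $b$, and satisfies $-\log M'\le V+1$. Using $G\ge T$ and $\log z\le z/e$, we obtain
$$\beta(X-G-s)\le\log\big(Me^{1-\beta s}\big)+V\le Me^{-\beta s}+V.$$
The right-hand side is nonnegative. Taking positive parts and expectations and applying (6) proves the claim. ∎

The second comparison is a converse. It determines the sharpness used in (5).

**Lemma 2.** *Let $0<\delta\le1/14$ and $\beta=\frac16\log\frac1{2\delta}$. If $Y_1,\dots,Y_d$ are independent, have mean zero, and satisfy $\mathbb E(\sum_jY_j-2)_+\le\delta$, then $\sum_jS_{\delta,\beta}(Y_j)\le6.14$.*

*Proof.* Write $Y_J=\sum_{j\in J}Y_j$. By conditional Jensen's inequality,
$$\mathbb E(Y_J-2)_+\le\delta\quad\text{for every set }J. \tag{7}$$

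*Step 1: large values.* Let $p_j=\Pr(Y_j>3)$, so that $p_j\le\delta$ by (7). Put $q_J=\sum_{j\in J}p_j$ and $B_J=\sum_{j\in J}\mathbb E(Y_j-3)_+$. Let $A_J$ be the event that $Y_j>3$ for some $j\in J$. Independence and centering give
$$\mathbb E[Y_J\mathbf 1_{A_J}]=-\mathbb E[Y_J\mathbf 1_{A_J^c}]=\sum_{j\in J}\mathbb E[Y_j\mathbf 1_{Y_j>3}]\prod_{i\in J\setminus\{j\}}(1-p_i)\ge(B_J+3q_J)(1-q_J).$$
By (7), the left-hand side is at most $2q_J+\delta$. Therefore
$$B_J(1-q_J)+q_J(1-3q_J)\le\delta. \tag{8}$$

Let $q$ and $B$ be the values for the full index set. If $q\ge1/8$, adding indices one at a time produces a set with $q_J\in[1/8,1/5]$. On this interval $q_J(1-3q_J)\ge5/64>1/14$, contradicting (8). So $q<1/8$, and $1-3q\ge\delta$. Now (8) gives $B(1-q)\le\delta(1-q)$, that is, $B\le\delta$.

*Step 2: truncated values.* Let $Y_j'=\min(Y_j,3)$. Scan the indices in order, and close the current block as soon as its sum of $Y_j'$ exceeds $3$. A closed block has sum at most $6$, and the remainder has sum at most $3$. If $N$ blocks close, then $\sum_jY_j'\le3+6N$.

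For each $i$, the process $(Y_{i+1}+\dots+Y_l-2)_+$ is a submartingale in $l$. By Doob's inequality, (7), and $Y_j'\le Y_j$, a block starting at $i+1$ closes with probability at most $\delta$. The event that the previous block ends at $i$ depends only on $Y_1,\dots,Y_i$. Hence $\Pr(N\ge k)\le\delta^k$, and
$$\prod_j\mathbb Ee^{\beta Y'_j}\le e^{3\beta}\sum_{k\ge0}(\delta e^{6\beta})^k=2e^{3\beta}.$$

*Step 3: combining the two parts.* Since $\psi$ is $1/\delta$-Lipschitz, (4) gives
$$\psi(Y_j-t)\le\frac{e^{\beta(Y_j'-t)}-1}\beta+\frac{(Y_j-3)_+}\delta.$$
Use $t=\beta^{-1}\log\mathbb Ee^{\beta Y_j'}$ in (2) and sum over $j$. As $\beta\ge(\log7)/6$,
$$\sum_jS(Y_j)\le3+\frac{\log2}\beta+\frac B\delta\le4+\frac{6\log2}{\log7}<6.14 .\qquad∎$$

### 3.5 Approximation Guarantee for Benchmark-Adjusted Costs

**Assumption 1 (Standing assumptions).**

- (A1) The feasible set is a nonempty subset of $\{0,1\}^d$.
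- (A2) The costs $c_1,\dots,c_d$ are integrable, and independent given $x$.

The costs may be signed, unbounded and asymmetric, and their marginals may all differ. We first treat a single context.

**Lemma 3.** *Let the costs be independent and integrable. Let $\eta>0$, $\delta\in(0,1/14]$, and let $\beta$ be as in (5). Suppose that $u\in\mathcal P$ and $w\in\mathcal W$ satisfy*
$$\mathbb E(R_u-\eta)_+\le\delta\eta,\qquad\mathbb E(R_w-\eta)_+\le\delta\eta .$$
*For $v\in\mathcal W$, define $F(v)=\mathbb ER_u+\sum_jS_{\delta,\beta}\big((v_j-u_j)c_j\big)$. Then:*

1. *$F(v)-v^\top\hat c^{\,\delta}$ does not depend on $v$, and $F(v)\ge0$.*
2. *$F(w)\le7.22\,\eta$.*
3. *Every $v\in\mathcal W$ satisfies $\mathbb E\big(R_v-7\eta-F(v)\big)_+\le\delta\big(7.17\,\eta+\tfrac{14}{13}F(v)\big)$.*

*Consequently, if $v$ minimizes $v^\top\hat c^{\,\delta}$ over $\mathcal W$ up to an additive error $\xi\ge0$, then*
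$$\mathbb E(R_v-15\eta)_+\le15\,\delta\eta+2\xi. \tag{9}$$

*Proof.* Since $S_{\delta,\beta/a}(aZ)=aS_{\delta,\beta}(Z)$ for $a>0$, we may rescale so that $\eta=1$. The hindsight optimum cancels in
$$X_v:=R_v-R_u=\sum_j(v_j-u_j)c_j,$$
so $X_v$ is a sum of independent terms.

*Step 1: linearity.* Each $v_j$ is $0$ or $1$, and the two corresponding values of the $j$th term of $F$ differ by $\hat c^{\,\delta}_j$. Moreover, $F(v)\ge\mathbb ER_u+\mathbb EX_v=\mathbb ER_v\ge0$.

*Step 2: a good decision has a small score.* Put $e_u=\mathbb E(R_u-1)_+$ and $e_w=\mathbb E(R_w-1)_+$. Then $\mathbb ER_u\le1+e_u$ and $\mathbb ER_w\ge e_w$. As $R_u\ge0$,
$$X_w-\mathbb EX_w\le R_w+1+e_u-e_w .$$
It follows that $\mathbb E(X_w-\mathbb EX_w-2)_+\le e_w+(e_u-e_w)_+\le\delta$. Applying Lemma 2 to the centered terms of $X_w$ gives
$$F(w)\le\mathbb ER_w+6.14\le1+\tfrac1{14}+6.14<7.22.$$

*Step 3: a small score implies a small tail.* Apply Lemma 1 to $X_v$ with $s=6$. Here $G=F(v)-\mathbb ER_u$ and $G-\mathbb EX_v=F(v)-\mathbb ER_v$, so both are at most $F(v)$. Also $e^{-6\beta}/\beta=2\delta/\beta\le6.17\,\delta$. Thus
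$$\mathbb E\big(X_v-F(v)-6\big)_+\le\delta\big(6.17+\tfrac{14}{13}F(v)\big).$$
Since $R_v=X_v+R_u$, adding $\mathbb E(R_u-1)_+\le\delta$ proves the third claim.

*Step 4: conclusion.* An approximate minimizer has $F(v)\le7.22+\xi$. The third claim gives
$$\mathbb E(R_v-14.22-\xi)_+\le14.95\,\delta+\xi/13,$$
which implies (9). ∎

We now state the main result. It concerns exact population fits over all measurable functions, and Remark 2 accounts for fitting errors.

**Proposition 2 (A guarantee independent of the risk level).** *Under Assumption 1, for every $\alpha\in(0,1)$, every $\eta,\varepsilon>0$ and every policy $\pi$, the predictor of Algorithm 1 satisfies*
$$\mathrm{CVaR}_\alpha(R_f)\le15(1+\varepsilon)\Big(\eta+\frac{\mathbb E(R_\pi-\eta)_+}{1-\alpha}\Big). \tag{10}$$
*In particular, the infimum of $\mathrm{CVaR}_\alpha(R_f)$ over $\eta>0$ is at most $15(1+\varepsilon)\,\mathrm{OPT}$.*

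*Proof.* Let $e(x)=\mathbb E[(R_\pi-\eta)_+\mid x]$. The benchmark minimizes its conditional loss for almost every $x$, so $\mathbb E[(R_{u(x)}-\eta)_+\mid x]\le e(x)$.

*Step 1: contexts with $e(x)\le\eta/14$.* Let $\delta$ be the smallest level in $\Delta$ with $\delta\eta\ge e(x)$. Then $\delta\le1/14$ and $\delta\eta\le(1+\varepsilon)e(x)+\varepsilon(1-\alpha)\eta$. Lemma 3, with $w=\pi(x)$, gives $g_\delta(x)\le15\,\delta\eta$.

*Step 2: contexts with $e(x)>\eta/14$.* The conditional mean minimizes the conditional expected regret. Hence
$$g_1(x)\le\mathbb E[R_\pi\mid x]\le\eta+e(x)\le15\,e(x).$$

*Step 3: averaging over contexts.* In both cases,
$$g_{\delta(x)}(x)\le15(1+\varepsilon)e(x)+15\,\varepsilon(1-\alpha)\eta.$$
Take expectations and use the threshold $15\eta$ in (1). ∎

**Remark 1 (Tuning, and the per-instance tail).** Let $\mu$ be the expected regret of the conditional mean. If $\mu=0$, that predictor is optimal. Otherwise $\mu\le\mathrm{OPT}\le\mu/(1-\alpha)$, and the bracket in (10) has slope at most $1$ in $\eta$. Validating $\eta$ over the first $\lceil1/(\varepsilon(1-\alpha))\rceil$ multiples of $\varepsilon\mu$ therefore gives the factor $15(1+\varepsilon)^2$.

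If $\eta$ is instead tuned separately for each context, the same factor holds for every conditional distribution. It then also holds for the per-instance tail $\mathbb E_x[\mathrm{CVaR}_\alpha(R\mid x)]$, relative to the optimum of that objective.

**Remark 2 (Fitting errors).** Suppose that the fits are inexact, and define three errors:

- $\xi_1$ is the excess risk in line 1.
- $\xi_2$ is the expectation of the largest error $\xi$ in (9) over $\delta\in\Delta$. At each level, this error is at most the $\ell_1$ error of the fitted $\hat c^{\,\delta}(x)$.
- $\xi_3$ is the expected excess of the selected $g_\delta(x)$ over the smallest one.

In the proof, replace $e(x)$ by its sum with the conditional excess risk of the benchmark. The bound (10) then increases by at most
$$\frac{15(1+\varepsilon)\xi_1+2\xi_2+\xi_3}{1-\alpha}.$$
Generalization bounds for the individual regressions thus transfer directly to the CVaR of regret.

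**Remark 3 (Shared shocks).** Consider one context in which the costs are independent only given a regime $s$. The regime has $K$ values and is recorded in the training data, but is unknown at decision time. The method then gives any factor above $30K$, after tuning one level per regime.

To see this, fix $w\in\mathcal W$, $\eta>0$, and the benchmark $u$ of line 1. Choose $\delta_s>0$ so that $\delta_s\eta$ just exceeds both $\mathbb E[(R_u-\eta)_+\mid s]$ and $\mathbb E[(R_w-\eta)_+\mid s]$. If $\delta_s\le1/14$, let $F_s$ be the score of Lemma 3 in regime $s$. Otherwise, let $F_s(v)=7.22\,\mathbb E[R_v\mid s]/(15\delta_s)$.

Each $F_s$ is affine and nonnegative on $\mathcal W$, and $F_s(w)\le7.22\,\eta$. One solve minimizes $\sum_sF_s$, and the solution $v$ has $F_s(v)\le7.22K\eta$ for every $s$. In either case,
$$\mathbb E[(R_v-15K\eta)_+\mid s]\le15K\delta_s\eta.$$
Up to an arbitrarily small error, $\mathbb E[\delta_s]\,\eta\le2\,\mathbb E(R_w-\eta)_+$. The claim follows from (1).

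### 3.6 An Approximation Scheme for a Fixed Risk Level

Proposition 2 improves on the guarantee of the conditional mean when $\alpha>14/15$. With a stronger solver, one can come arbitrarily close to the optimum at every fixed $\alpha$.

**Assumption 2.**

- (B1) There is one context. The costs are independent, with explicitly listed finite distributions whose values and probabilities are rational.
- (B2) For $a\in\mathbb Z^d$ and $b\in\mathbb Z$, a linear function can be minimized over $\{w\in\mathcal W:a^\top w=b\}$ in time polynomial in the input size and $\|a\|_\infty$.

Dynamic programming gives (B2) for paths in acyclic graphs, and for knapsack with integer weights and polynomially bounded capacity. Running times below count operations on real numbers.

**Proposition 3 (Approximation scheme).** *Fix $\alpha\in(0,1)$ and $\varepsilon\in(0,1]$. Under Assumption 2, a randomized polynomial-time algorithm returns, with probability at least $2/3$, a decision $w\in\mathcal W$ with $\mathrm{CVaR}_\alpha(R_w)\le(1+\varepsilon)\,\mathrm{OPT}$.*

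*Proof.* Put $\gamma=\varepsilon(1-\alpha)/20$. A *constant* means a number depending only on $\gamma$. Let $w^\circ$ be optimal. We use the benchmark $u=w^\star(\mathbb Ec)$ and build a list of candidates, starting with $u$.

If $\mathrm{OPT}=0$, then $u$ is optimal. Otherwise $|\log\mathrm{OPT}|$ is polynomially bounded in the input size. By trying polynomially many rescalings by powers of two, we may assume that $1/2\le\mathrm{OPT}\le1$. Then $\mathbb ER_u\le\mathbb ER_{w^\circ}\le1$.

*Step 1: finitely many frequencies suffice.* Let $\varphi_w(\omega)=\mathbb Ee^{i\omega R_w}$, and let $\Omega$ be the set of multiples of $\gamma$ in $[-1/\gamma,1/\gamma]$. Call $w$ *good* if $\mathbb ER_w\le\mathbb ER_{w^\circ}$ and $|\varphi_w-\varphi_{w^\circ}|\le\gamma$ on $\Omega$.

For $y,\eta\ge0$, Fourier inversion of the triangle function gives
$$(y-\eta)_+=y-\eta+\int_{\mathbb R}e^{i\omega y}\,\frac{1-\cos\eta\omega}{\pi\omega^2}\,d\omega .$$
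Take $\eta\le1$ to be an optimal threshold for $w^\circ$. The kernel is nonnegative, has mass $\eta$, and has mass at most $4\gamma/\pi$ outside $[-1/\gamma,1/\gamma]$. For good $w$, both characteristic functions are $1$-Lipschitz, so they differ by at most $3\gamma$ on that interval. Since $3+8/\pi<6$,
$$\mathrm{CVaR}_\alpha(R_w)\le\mathrm{OPT}+\frac{6\gamma}{1-\alpha}\le(1+0.6\,\varepsilon)\,\mathrm{OPT}. \tag{11}$$

*Step 2: few relevant coordinates are volatile.* Let $J(w)=\{j:w_j\ne u_j\}$ and $Z_j=(1-2u_j)c_j$, so that $R_w=R_u+\sum_{j\in J(w)}Z_j$. Define
$$a_j(\omega)=\mathbb Ee^{i\omega Z_j},\qquad b_j(\omega)=\sqrt{1-|a_j(\omega)|^2}.$$
Let $X=R_{w^\circ}-R_u$, and let primes denote independent copies. Since $\mathbb E|X|\le2$, for $|\omega|\le1/8$ we have
$$\prod_{j\in J(w^\circ)}\big(1-b_j(\omega)^2\big)=\mathbb E\cos\omega(X-X')\ge\tfrac12 .$$
Thus $\sum_{j\in J(w^\circ)}b_j(\omega)^2\le1$ for these frequencies.

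Put $n=\lceil8/\gamma\rceil$. We have $b_j(\omega)^2=\mathbb E[1-\cos\omega(Z_j-Z_j')]$ and $1-\cos ny\le n^2(1-\cos y)$. Therefore
$$\sum_{j\in J(w^\circ)}b_j(\omega)^2\le n^2\qquad(\omega\in\Omega). \tag{12}$$
Call $j$ *heavy* if $b_j(\omega)^2>1/2$ for some $\omega\in\Omega$, and *light* otherwise. By (12), the set $I$ of heavy indices in $J(w^\circ)$ has at most $2n^2|\Omega|$ elements. We try all such sets. From now on, assume that $I$ is correct, and consider only decisions $w$ for which the heavy part of $J(w)$ is $I$.

*Step 3: a polynomial of constant degree.* Fix $\omega\in\Omega$. For light $j$, put $h_j=(e^{i\omega Z_j}-a_j)/b_j$, with $h_j=0$ if $b_j=0$. As $T$ ranges over sets of light indices, the products $h_T=\prod_{j\in T}h_j$ are orthogonal and have $L^2$ norm at most one. By Bessel's inequality, the numbers
$$m_T=\mathbb E\Big[e^{i\omega(R_u+\sum_{j\in I}Z_j)}\,h_T\Big]$$
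satisfy $\sum_T|m_T|^2\le1$.

For light $j$, let $z_j(w)=\mathbf 1\{j\in J(w)\}\,b_j/a_j$. Let $L(w)=\sum_{j\in J(w)\setminus I}\log a_j$, using principal logarithms. Expanding the product of the factors $a_j+b_jh_j$ gives
$$\varphi_w(\omega)=e^{L(w)}Q(z(w)),\qquad Q(z)=\sum_Tm_Tz_T,\qquad z_T=\prod_{j\in T}z_j. \tag{13}$$

By (12), $\|z(w^\circ)\|^2\le2n^2$. Put $r=2n^2+1$. On the ball $\mathcal B=\{\|z\|^2\le r\}$, we have $\sum_{|T|=l}|z_T|^2\le r^l/l!$. By Cauchy–Schwarz, there is a constant $D$ such that the terms with $|T|>D$ contribute at most $\gamma/10$ to $Q$ on $\mathcal B$.

At most $(d+1)^D$ coefficients remain. Each is the mean of a variable with second moment at most one, which can be sampled with one solver call. By Markov's inequality, polynomially many samples estimate the coefficient vectors within Euclidean distance $\gamma e^{-r}/10$, for all $\omega\in\Omega$, with probability at least $5/6$. The estimated polynomial $\widetilde Q$ then has coefficient norm at most $2$ and satisfies $|\widetilde Q-Q|\le\gamma/5$ on $\mathcal B$.

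*Step 4: few directions matter.* Write $\nabla\widetilde Q(z)=A\Phi(z)$, where $\Phi(z)=(z_T)_{|T|<D}$. Here $A_{jT}$ is the estimated coefficient of $T\cup\{j\}$ if $j\notin T$, and zero otherwise. Then $\|A\|_F^2\le4D$, and $\|\Phi(z)\|^2\le e^r$ on $\mathcal B$.

Let $q_1,\dots,q_k$ be the leading left singular vectors of $A$, or all of them if there are fewer than $k$. Every remaining squared singular value is at most $4D/k$. Integrating the gradient along the segment between $z,z'\in\mathcal B$ gives
$$|\widetilde Q(z)-\widetilde Q(z')|^2\le e^r\|(z-z')^\top A\|^2\le4De^r\Big(\max_{l\le k}|(z-z')^\top q_l|^2+\frac{4r}k\Big).$$
Choose constants $k$ and $\kappa\le\gamma/10$ so that the right-hand side is at most $(\gamma/5)^2$ whenever $\max_l|(z-z')^\top q_l|\le2\kappa$.

*Step 5: finding a good decision.* For each $\omega\in\Omega$, record $\|z(w)\|^2$ and the real and imaginary parts of $L(w)$ and of each $z(w)^\top q_l$. Each of these statistics is a sum over $j\in J(w)$ of known coefficients of magnitude at most $\pi$. Round the coefficients to the nearest multiples of $\kappa/d$. Also record the number of heavy indices on which $J(w)$ and $I$ disagree.

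After scaling, these are constantly many integer affine functions of $w$, each with $O(d^2)$ possible values. Using them as digits in a sufficiently large base packs them into one integer form with polynomially bounded coefficients. For every value of this form, use (B2) to minimize $(\mathbb Ec)^\top w$, and add the solution to the list.

Consider the solution $w$ for the value attained by $w^\circ$. It has heavy part $I$ and satisfies $\mathbb ER_w\le\mathbb ER_{w^\circ}$. Its unrounded statistics are within $\kappa$ of those of $w^\circ$, so in particular $z(w)\in\mathcal B$. Since $|e^{L(w)}|\le1$ and $|\varphi_{w^\circ}|\le1$, equation (13) and Step 4 give
$$|\varphi_w(\omega)-\varphi_{w^\circ}(\omega)|\le|Q(z(w))-Q(z(w^\circ))|+|e^{L(w)-L(w^\circ)}-1|\le\frac{3\gamma}5+4\kappa\le\gamma.$$
Hence $w$ is good.

*Step 6: selecting a candidate.* Pool the polynomially many candidates from all guesses. The objective in (1) can be written as
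$$\eta+\frac1{1-\alpha}\Big(\mathbb ER_u+(\mathbb Ec)^\top(w-u)-\int_0^\eta\Pr(R_w>t)\,dt\Big).$$
The term $\mathbb ER_u$ is common to all candidates and need not be computed. By the Dvoretzky–Kiefer–Wolfowitz inequality, polynomially many fresh samples estimate all the survival functions uniformly within $\gamma$, with probability at least $5/6$.

The resulting error is at most $\varepsilon\eta/20$. Since the objective is at least $\eta$, this is a relative error of at most $\varepsilon/20$. Minimize the piecewise linear estimate over all candidates and all $\eta\ge0$. By (11), the selected decision is within a factor
$$(1+0.6\,\varepsilon)\,\frac{1+\varepsilon/20}{1-\varepsilon/20}\le1+\varepsilon$$
of optimal. ∎

## 4 Conclusion

When costs are independent given the context, an explicit point prediction and one deterministic solve achieve the optimal CVaR of regret up to an absolute constant. The prediction applies the smoothed CVaR of RESTRO to individual coefficients, measured against a learned fractional benchmark. Some dependence on the feasible set is unavoidable. At a fixed risk level, dynamic programming reduces the factor to $1+\varepsilon$.

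**Limitations and future work.** We have not optimized the constant $15$, and we do not know whether the factor $2$ of the midpoint rule can be attained at all risk levels with an ordinary solver. Proposition 2 needs regression classes rich enough to make the errors in Remark 2 small. The approximation scheme has a very large exponent and is not meant for practical use. We have not evaluated Algorithm 1 empirically.
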